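# Optimal Zero-Order Estimation of the Sharpness-Aware Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-order sharpness-aware optimizer ZOSA spends half of its forward passes on an ascent direction and the other half on a gradient at the perturbed point. Is this the best use of those queries? We determine the smallest variance with which any algorithm can estimate the sharpness-aware gradient from $n$ loss values, with negligible bias. For a unit gradient, Hessian $H$ and radius $r$, put $\kappa=r\|H\|_F/\sqrt n$, and measure variance in units of $d/n$ as $d\to\infty$ and then $n\to\infty$. Over smooth losses the optimum is exactly $(\kappa+\sqrt{1+\kappa^2})^2$, and two rounds of queries attain it. Over quadratic losses ZOSA's two-stage estimator has variance $2+4\kappa^2$, the best two-round estimator has $1+4\kappa^2$, and the optimum with unlimited adaptivity is $\sup_{\ell>0}(1-e^{-\ell})(\kappa+\sqrt{\kappa^2+1/\ell})^2$. A single round is worse by a factor of order at least $n$. These laws hold for every Hessian spectrum whose effective rank is large but small compared with $d$.

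## 1 Introduction

Zeroth-order (ZO) methods train models from loss values alone, which lets them fine-tune large language models without backpropagation (Malladi et al., 2023). Sharpness-aware minimization (SAM; Foret et al., 2021) replaces the gradient $g$ by the gradient at a point a distance $r$ uphill. To first order, this adds the correction $rHg/\|g\|$. ZOSA (Fu et al., 2025) combines the two ideas: it estimates $g$ with $m$ random probes, moves along the estimate, and estimates a gradient there with $m$ fresh probes.

However, each of these choices could be made differently. The budget could be split unevenly, the probes could be reused, the first estimate could be kept, and there could be one stage or a hundred. Lower bounds for gradient estimation do not decide among these options. The correction $Hg$ is bilinear in the loss, and every query mixes information about its two factors.

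We therefore ask: **how accurately can $n$ loss values estimate the sharpness-aware gradient, and how many rounds does this take?** Our contributions are as follows.

- For smooth losses we find the exact minimax variance. It is attained by a two-round estimator that reuses its probes and gives the first round the larger share. Further rounds gain nothing.
- For quadratic losses we find the minimax variance for every number of rounds. Doubling ZOSA's radius and averaging its two estimates is optimal for two rounds. More rounds help strictly, but save at most a quarter of the variance.
- The lower bounds hold for all randomized adaptive algorithms with exact loss values, even if the Hessian spectrum is known. Their core is a sharp bound on what adaptive measurements reveal about a Gaussian matrix–vector product when both factors are unknown.

## 2 Related Works

**Sharpness-aware ZO methods.** ZOSA builds on the batched estimator of FZOO (Dang et al., 2025). Ye et al. (2025) and Gong and Li (2025) give other sharpness-aware ZO methods, and Zhang et al. (2025) show that plain ZO descent favors a small Hessian trace. These works analyze particular estimators. Mixing the ordinary and perturbed gradients was proposed for first-order training by Zhao et al. (2022).

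**Optimal gradient estimation.** Duchi et al. (2015) prove optimal rates for ZO convex optimization, and Dorn et al. (2026) prove optimization lower bounds for exact adaptive values. Lam et al. (2020) and Alabdulkareem and Honorio (2020) bound the error of gradient estimation from noisy values. Ma and Huang (2025) characterize minimum-variance two-point estimators, and Lin et al. (2025) study query allocation. The estimation results concern $g$ itself, where averaging $n$ probes gives the familiar variance $d/n$.

**Adaptive matrix queries.** The closest work on adaptivity is that of Needell et al. (2022). They separate adaptive from non-adaptive vector–matrix–vector queries for testing positive semidefiniteness, with bounds tight up to logarithms. We know of no earlier lower bound for the sharpness-aware gradient.

**Borrowed tools.** Orthogonalizing adaptive Gaussian measurements is classical (Wasilkowski and Woźniakowski, 1984). Rotating adaptive queries into a fixed subspace is standard in matrix query lower bounds (Braverman et al., 2020). Our Gaussian limit is a fixed-size version of the Wishart-to-GOE limit (Bubeck et al., 2016). The duality in Appendix B.4 is that of $c$-optimal design (Elfving, 1952). Algorithm 2 uses second differences as in Spall (2000) and a randomized trace estimate as in Hutchinson (1989).

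## 3 Methodology

Section 3.1 states the problem, Section 3.2 describes two estimators, and Section 3.3 computes their variances.

### 3.1 Preliminaries

**Target.** Fix $\theta\in\mathbb R^d$, and let $g=\nabla L(\theta)$ and $H=\nabla^2L(\theta)$. We normalize $\|g\|=1$ and estimate
$$T=g+rHg .$$
This is the gradient of $L+r\|\nabla L\|$. It agrees with the SAM gradient $\nabla L(\theta+rg)$ to first order in $r$, and exactly when $L$ is quadratic.

**Losses.** Fix diagonal matrices $\Lambda_d$ such that, with $\|\cdot\|$ the operator norm,
$$\frac{\|\Lambda_d\|}{\|\Lambda_d\|_F}\to0,\qquad \frac{\operatorname{tr}\Lambda_d}{\sqrt d\,\|\Lambda_d\|_F}\to0 . \tag{1}$$
The first condition says that no eigenvalue dominates. The second holds, for example, whenever the rank is $o(d)$. Positive semidefinite spectra are allowed.

Let $\mathcal S_d(M)$ contain the $C^3$ losses with $\|g\|=1$, with $H$ of spectrum $\Lambda_d$, and with third derivative bounded by $M$. The quadratic losses form $\mathcal S_d(0)$. Given a budget $n$ and a number $\kappa>0$, the radius is $r=\kappa\sqrt n/\|\Lambda_d\|_F$.

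**Estimators.** A $k$-round estimator obtains at most $n$ exact loss values in at most $k$ batches and outputs $\hat T$. The size and the points of a batch may depend measurably on earlier batches and on a random seed. The estimator may know $\Lambda_d$, $r$ and $M$. We write $k=\infty$ when the number of rounds is unrestricted.

A sequence of estimators, indexed by $d$, is *asymptotically unbiased* if for some $\tau_d\to0$ and all losses in the class,
$$\|\mathbb E\hat T-T\|\le\tau_d\, r\big(\|Hg\|+\|H\|_F/\sqrt d\big). \tag{2}$$
Here $\|H\|_F/\sqrt d$ is the root mean square of $\|Hg\|$ over unit $g$. Thus (2) asks that the bias be small compared with the sharpness correction. The *cost* of the sequence is
$$\limsup_{d\to\infty}\ \frac nd\,\sup_L\ \mathbb E\|\hat T-T\|^2 .$$
Let $V_k^{\rm quad}(n,\kappa)$ be the infimum of the cost over asymptotically unbiased $k$-round estimators on $\mathcal S_d(0)$. Let $V_k^{\rm sm}(n,\kappa)$ be the supremum, over sequences $M_d<\infty$, of the same infimum on $\mathcal S_d(M_d)$.

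### 3.2 Motivation of the Estimators

A ZO gradient estimate is mostly noise. Moving along it passes that noise through $H$, which inflates the next estimate. A longer move therefore reveals more about $Hg$ and less about $g$. Algorithm 1 makes this trade separately in each round. Write
$$\Delta_u(x)=\frac{L(\theta+x+\epsilon u)-L(\theta+x)}{\epsilon}.$$

> **Algorithm 1 (fresh probes).** Choose $0<\epsilon\le r/d$, sizes $m_j$, radii $R_j$ with $R_1=0$, weights $w_j>0$ and coefficients $c_j$. Put $q_j=w_1+\dots+w_j$. For $j=1,\dots,k$:
> 1. Set $x_1=0$, and $x_j=rR_j\,q_{j-1}^{-1}\sum_{i<j}w_iG_i$ for $j\ge2$.
> 2. Let $G_j$ be the average of $\Delta_u(x_j)u$ over $m_j$ fresh Rademacher vectors $u$.
>
> Return $\hat T=\sum_jc_jG_j$. This uses $\sum_j(m_j+1)$ values.

ZOSA moves by $\rho G_1/\sigma$, where the loss standard deviation $\sigma$ estimates $\epsilon\|g\|$. By *ZOSA's estimator* we mean its second gradient estimate, with $\sigma$ replaced by $\epsilon\|g\|$ and $r=\rho/\epsilon$. This is Algorithm 1 with $k=2$, $m_1=m_2$, $R_2=1$ and $c=(0,1)$.

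Long moves are unsafe when the third derivative is large. Algorithm 2 stays arbitrarily close to $\theta$ and reuses its probes.

> **Algorithm 2 (shared probes).** Choose $m_2\le m_1$ and draw independent $u_0,\dots,u_{m_1}\sim N(0,I_d)$.
> 1. Compute $G=m_1^{-1}\sum_{i=1}^{m_1}\Delta_{u_i}(0)u_i$ and $\hat t=(\Delta_{u_0}(0)+\Delta_{-u_0}(0))/\epsilon$.
> 2. For $1\le i\le m_2$, compute $D_i=(\Delta_{u_i}(\epsilon G)-\Delta_{u_i}(0))/\epsilon$.
>
> Return $\hat T=G+\frac{r}{m_2(m_1+1)}\sum_{i=1}^{m_2}\big(m_1D_i-\hat t\,\Delta_{u_i}(0)\big)u_i$. This uses $m_1+m_2+4$ values.

### 3.3 Understanding the Estimators

**Property 3.1 (Fresh probes).** If $\sum c_j=\sum c_jR_j=1$, then Algorithm 1 is asymptotically unbiased on quadratics, and exactly unbiased when $k=2$. Its cost is $n\sum_jc_j^2v_j/m_j$, where
$$v_1=1,\qquad v_j=1+\frac{n\kappa^2R_j^2}{q_{j-1}^2}\sum_{i<j}\frac{w_i^2v_i}{m_i}. \tag{3}$$
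If the parameters are drawn at random from a finite list, the two constraints need only hold on average, and the cost is averaged.

The proof is in Appendix A.1. With $n=2m_1+2\to\infty$, ZOSA's estimator has cost $2+4\kappa^2$. Changing to $R_2=2$ and $c=(\frac12,\frac12)$ gives $1+4\kappa^2$.

**Property 3.2 (Shared probes).** For any sequence $M_d$ and sufficiently small $\epsilon=\epsilon_d$, Algorithm 2 is asymptotically unbiased on $\mathcal S_d(M_d)$, with cost
$$\frac n{m_1}+\kappa^2\,\frac{n^2(m_1+3)}{m_2(m_1+1)^2}.$$

The proof is in Appendix A.2.

Tuning Algorithm 1 leads to a finite-dimensional problem. A *$k$-round design* consists of numbers $w_j\ge0$ and $s_j\in\mathbb R$, for $j\le k$, with $s_1=0$ and $\sum_j(w_j+s_j^2)\le1$. One can view $w_j$ and $s_j^2$ as the shares of the budget that round $j$ spends on $g$ and on $H$. With $q_0=0$ and $q_j=w_1+\dots+w_j$, define
$$J_k(a,b)=\max_{\text{designs}}\sum_{j}\big(a\sqrt{w_j}+b\,s_j\sqrt{q_{j-1}}\big)^2,\qquad J_\infty=\sup_kJ_k,\qquad \Psi_k(\kappa)=\sup_{a,b>0}\frac{(a+b\kappa)^2}{J_k(a,b)} .$$

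**Property 3.3 (Solution of the design problem).** We have $\Psi_2(\kappa)=1+4\kappa^2$ and
$$\Psi_k(\kappa)\downarrow\Psi_\infty(\kappa)=\sup_{\ell>0}\,(1-e^{-\ell})\Big(\kappa+\sqrt{\kappa^2+1/\ell}\Big)^2 .$$
Moreover, $\max\{1+2\kappa^2,\ 4\kappa^2,\ \frac34\Psi_2\}\le\Psi_\infty<\Psi_2$.

The proof is in Appendix A.3.

## 4 Analysis

We now show that no algorithm improves on these two families. Throughout, (1) holds and $\kappa>0$ is fixed.

### 4.1 Quadratic Losses

**Theorem 4.1 (Minimax variance on quadratics).** For every $2\le k\le\infty$,
$$\lim_{n\to\infty}V_k^{\rm quad}(n,\kappa)=\Psi_k(\kappa).$$
For one round, $V_1^{\rm quad}(n,\kappa)\ge1+n\kappa^2/2$ for every $n$.

**Remarks.** ZOSA's second stage is necessary: without it the variance grows by a factor of order at least $n$. Its equal split and fresh probes are optimal for two rounds once the radius is doubled and the two estimates are averaged. Even unmodified, its estimator is within a factor $2$ of every adaptive algorithm, and the factor tends to $1$ as $\kappa\to\infty$. The proof is in Appendix B.4.

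### 4.2 Smooth Losses

**Theorem 4.2 (Minimax variance on smooth losses).** For every $2\le k\le\infty$,
$$\lim_{n\to\infty}V_k^{\rm sm}(n,\kappa)=\big(\kappa+\sqrt{1+\kappa^2}\big)^2 .$$
Algorithm 2 attains the limit when $m_1:m_2$ tends to $\sqrt{1+\kappa^2}:\kappa$.

**Remarks.** For small $\kappa$, sharpness awareness adds about $2\kappa$ to the cost on smooth losses, but only $\Theta(\kappa^2)$ on quadratics. On a quadratic, one distant query measures $g$ and a Hessian–vector product along the same new direction. Unknown higher derivatives rule such queries out. The proof is in Appendix B.5.

## 5 Numerical Comparison

The table evaluates the limiting formulas. We report no training experiments.

| Class | Estimator | $\kappa=\frac14$ | $\kappa=\frac12$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|---|---|
| Quadratic | ZOSA | 2.25 | 3.00 | 6.00 | 18.00 |
| Quadratic | Best with two rounds | 1.25 | 2.00 | 5.00 | 17.00 |
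| Quadratic | Best with unlimited rounds | 1.14 | 1.66 | 4.42 | 16.29 |
| Smooth | Best with two or more rounds | 1.64 | 2.62 | 5.83 | 17.94 |

## 6 Conclusion

We have determined the minimax variance of the zero-order sharpness-aware gradient, including its constant. One round is inadequate, two are optimal on smooth losses, and further rounds give a bounded gain on quadratics.

The results concern estimation at one point, with $d\to\infty$ before $n\to\infty$. They do not cover methods that carry information between iterates. The gradient norm is treated as known, which strengthens the lower bounds but leaves the fluctuations of ZOSA's $\sigma$ out of the upper bounds. For a prescribed sequence $M_d$, our theorems only place the optimum between the quadratic and the smooth values.

## A Additional Material for Section 3

In both appendices we replace $L$ by $x\mapsto L(\theta+rx)/r$. Then
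$$\theta=0,\quad r=1,\quad \|H\|_F=K:=\kappa\sqrt n,\quad \|H\|\to0,\quad \operatorname{tr}H=o(\sqrt d).$$
The symbols $o$ and $O$ refer to $d\to\infty$ with $n$ fixed, uniformly over the class of losses.

### A.1 Proof of Property 3.1

Let $y_j=g+Hx_j$ and $N_j=G_j-y_j$. On a quadratic, $\Delta_u(x_j)=u^\top y_j+\frac\epsilon2u^\top Hu$. The last term is even in $u$, and is at most $\|H\|/2$ in absolute value because $\epsilon\le1/d$. Given the earlier rounds, $N_j$ therefore has mean zero and covariance
$$m_j^{-1}\big(\|y_j\|^2I+y_jy_j^\top-2\operatorname{diag}(y_jy_j^\top)+E\big),\qquad 0\preceq E\preceq\tfrac14\|H\|^2I .$$
The two middle terms have total nuclear norm at most $3\|y_j\|^2$. Hence, if $\mathbb E\|y_j\|^2\to v_j$, then
$$d^{-1}\mathbb E\|N_j\|^2\to v_j/m_j,\qquad \mathbb E\|HN_j\|^2\to K^2v_j/m_j. \tag{4}$$
For $j\ge2$,
$$y_j=g+\frac{R_j}{q_{j-1}}\sum_{i<j}w_i(Hy_i+HN_i). \tag{5}$$
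Inductively, $Hy_i\to0$ in $L^2$, and the $HN_i$ are martingale differences. Thus (4) and (5) give $\mathbb E\|y_j\|^2\to v_j$, with $v_j$ as in (3). Since $\hat T-T-\sum c_jN_j$ is bounded in $L^2$, the cost follows from (4).

Taking expectations in (5) gives $\mathbb Ey_j=g+R_jHg+P_j(H)H^2g$ for fixed polynomials $P_j$, with $P_1=P_2=0$. Under the two constraints the bias is therefore $O(\|H\|\,\|Hg\|)$, and it vanishes for $k=2$. Both computations can be averaged over a finite list of parameters. ∎

### A.2 Proof of Property 3.2

Put $y_i=u_i^\top g$ and $B_{ij}=u_i^\top Hu_j-\delta_{ij}u_0^\top Hu_0$ for $1\le i,j\le m_1$, and define
$$\hat T_0=\sum_{i=1}^{m_1}C_iu_i,\qquad C_i=\frac{y_i}{m_1}+\frac{\mathbf 1_{i\le m_2}(By)_i}{m_2(m_1+1)} .$$
For fixed $d$ and $M_d$, and $\epsilon\le1$, Taylor's theorem bounds $\|\hat T-\hat T_0\|$ by $\epsilon$ times a fixed polynomial in the $\|u_i\|$. Choose $\epsilon_d$ so that $\|\hat T-\hat T_0\|_{L^2}\le1/d$ throughout the class. This error is allowed by (2) and does not affect the cost.

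For $j\ne i$ we have $\mathbb E[B_{ij}y_ju_i]=Hg$. The identity $\mathbb E[(u^\top Hu)uu^\top]=(\operatorname{tr}H)I+2H$ gives $\mathbb E[B_{ii}y_iu_i]=2Hg$. Hence $\mathbb E\hat T_0=T$.

Each $B_{ij}$ is a centered Gaussian quadratic form, so its $L^p$ norm is $O(\|H\|_F)$ for every fixed $p$. Also $u_i^\top u_j/d\to\delta_{ij}$ in $L^2$. Therefore
$$d^{-1}\mathbb E\|\hat T_0\|^2=\sum_i\mathbb EC_i^2+o(1).$$
Now replace $H$ in $B$ by $(I-gg^\top)H(I-gg^\top)$. This changes $H$ by at most $2\|H\|=o(1)$ in Frobenius norm, so it changes $B$ by $o(1)$ in every $L^p$. It also makes $B$ independent of $y$. The entries of $B$ are centered, with variance $K^2+o(1)$ off the diagonal and $4K^2+o(1)$ on it. Thus
$$\sum_i\mathbb EC_i^2\to\frac1{m_1}+\frac{K^2(m_1+3)}{m_2(m_1+1)^2}.\qquad∎$$

### A.3 Proof of Property 3.3

**Two rounds.** Put $p_j=w_j+s_j^2$. By Cauchy–Schwarz, the value of a design is at most $\sum_jp_j(a^2+b^2q_{j-1})$. For $k=2$ this is at most $a^2+b^2/4$. Equality holds when $w_1=p_2=\frac12$ and $(\sqrt{w_2},s_2)$ is proportional to $(a,b/\sqrt2)$. Hence $J_2=a^2+b^2/4$ and $\Psi_2=1+4\kappa^2$.

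For general $k$, the same bound and $q_{j-1}\le\sum_{i<j}p_i$ give $J_\infty\le a^2+b^2/2$. Thus $\Psi_\infty\ge1+2\kappa^2$.

**Upper bound on $J_\infty$.** Fix $a,b,\ell>0$ and a design with $Q:=q_k>0$. Put $\mu=Q/(1-e^{-\ell})$. Cauchy–Schwarz gives
$$\big(a\sqrt{w_j}+bs_j\sqrt{q_{j-1}}\big)^2\le\frac{a^2w_j}{1-q_{j-1}/\mu}+b^2\mu s_j^2 . \tag{6}$$
The sum $\sum_j w_j/(1-q_{j-1}/\mu)$ is a lower Riemann sum for $\int_0^Q(1-q/\mu)^{-1}dq=\mu\ell$. The value of the design is therefore at most
$$\frac{Q\,(a^2\ell+b^2(1-Q))}{1-e^{-\ell}}\le\frac{(a^2\ell+b^2)^2}{4b^2(1-e^{-\ell})}. \tag{7}$$

**Attainment.** Choose $\ell$ so that $b^2/a^2=2(e^\ell-1)-\ell$. Take $Q=a^2(e^\ell-1)/b^2$, which gives equality in (7), and define $\mu$ as before. Set
$$w_j=\frac Qk,\qquad s_j=\frac ab\,\frac{\sqrt{w_jq_{j-1}}}{\mu-q_{j-1}},$$
which gives equality in (6). Then $\sum s_j^2$ is a lower Riemann sum for
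$$\frac{a^2}{b^2}\int_0^Q\frac{q\,dq}{(\mu-q)^2}=\frac{a^2}{b^2}(e^\ell-1-\ell)=1-Q .$$
These designs are feasible, and their values tend to (7) as $k\to\infty$. So $J_\infty(a,b)$ is the minimum over $\ell$ of the right side of (7).

A $2\times2$ Rayleigh quotient gives
$$\sup_{a,b>0}\frac{2b(a+b\kappa)}{a^2\ell+b^2}=\kappa+\sqrt{\kappa^2+1/\ell}. \tag{8}$$
This proves the formula for $\Psi_\infty$, and $\ell\to\infty$ gives $\Psi_\infty\ge4\kappa^2$. The function $J_\infty$ is finite and convex, hence continuous. By Dini's theorem, $J_k\uparrow J_\infty$ uniformly on the unit circle, where $J_2\ge\frac14$. Thus $\Psi_k\downarrow\Psi_\infty$.

**Comparison with two rounds.** Take $a=1$ and $\ell$ as above. Put $\delta=e^\ell-1$ and $t=(1+\delta)^{-1/2}$. Then $J_\infty=\delta(1+\delta)/b^2$, and $\log(1+\delta)\le\delta t$ gives $b^2\ge\delta(2-t)$. Hence
$$\frac{J_2}{J_\infty}=\frac{b^2(b^2+4)}{4\delta(1+\delta)}\ge\frac{4-4t+5t^2-t^4}{4}\ge1-t+t^2\ge\frac34 .$$
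Finally, for $a,b>0$, splitting the second round of the best two-round design into two equal halves strictly increases its value. On the two axes, $(a+b\kappa)^2/J_\infty$ is at most $1$ and $4\kappa^2$ respectively. Compactness of the quarter circle gives $\Psi_\infty<\Psi_2$. ∎

## B Additional Material for Section 4

### B.1 Adaptive Measurements of a Gaussian Product

Let $\mathcal K$ be a separable Hilbert space, possibly trivial. Give $\mathbb R^n\oplus\mathrm{Sym}_n\oplus\mathcal K$ the inner product $\alpha^\top\alpha'+\frac12\operatorname{tr}(AA')+\langle h,h'\rangle$. Let $Z=(z,W,\Xi)$ have independent standard Gaussian coordinates in an orthonormal basis. Then $W$ is a GOE matrix, with variance $1$ off the diagonal and $2$ on it.

Consider $n$ linear measurements of $Z$ made in $k$ adaptive rounds. Gram–Schmidt turns them into orthonormal vectors $e_t=(\alpha_t,A_t,h_t)$ with outcomes $\xi_t=\langle Z,e_t\rangle$. For a redundant measurement, put $e_t=0$ and let $\xi_t$ be an independent standard Gaussian. Write $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

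By induction, given $\mathcal F_t$, the vector $Z$ is Gaussian with mean $\sum_{s\le t}\xi_se_s$ and covariance $I-\sum_{s\le t}e_s\otimes e_s$. In particular, the $\xi_t$ are independent standard Gaussians.

**Lemma B.1.** Let $a,b>0$, $f=az+bWz/\sqrt n$ and $X=n^{-1/2}\|\mathbb E[f\mid\mathcal F_n]\|_{L^2}$.

1. $X\le\sqrt{J_k(a,b)}+7bn^{-1/4}$.
2. If $\|A_t\alpha_t\|\le\delta$ almost surely for all $t$, then $X\le\sqrt{(a^2+b^2)^2/(4b^2)+2ab\delta}+7bn^{-1/4}$.
3. If $k=1$, then $X^2\le a^2+2b^2/n$.

*Proof.* Let $\pi(t)$ be the number of measurements made before the round containing $t$. It is a stopping time, and all $e_s$ in that round are $\mathcal F_{\pi(t)}$-measurable. Define
$$z_t=\sum_{s\le t}\xi_s\alpha_s,\qquad W_t=\sum_{s\le t}\xi_sA_s,\qquad C_t=\sum_{s\le t}\alpha_s\alpha_s^\top,\qquad \zeta_t=z_{\pi(t)} .$$
Put $\gamma_t=\|\alpha_t\|^2$ and $\gamma'_t=\frac12\|A_t\|_F^2$, so that $\gamma_t+\gamma_t'\le1$. Orthogonality and Bessel's inequality give, pathwise and for every symmetric $Y$,
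$$C_n\preceq I,\qquad \sum_t\big(\operatorname{tr}A_tY\big)^2\le2\|Y\|_F^2,\qquad \|z_n\|^2+\tfrac12\|W_n\|_F^2\le\sum_t\xi_t^2 . \tag{9}$$

**Step 1: the main term.** The conditional law of $Z$ gives $\mathbb E[Wz\mid\mathcal F_n]=W_nz_n-\sum_tA_t\alpha_t$. This equals
$$\sum_t\xi_tA_t\zeta_t+\sum_t\xi_tA_t(z_{t-1}-\zeta_t)+\sum_t\xi_tW_{t-1}\alpha_t+\sum_t(\xi_t^2-1)A_t\alpha_t .$$
Each sum is a martingale. We bound the second moments of the last three.

- Conditioning on $\mathcal F_{\pi(t)}$ and using $C_n\preceq I$ gives $\mathbb E\|A_t(z_{t-1}-\zeta_t)\|^2=\mathbb E\sum_{\pi(t)<s<t}\|A_t\alpha_s\|^2\le2$. The second sum has second moment at most $2n$.
- We have $W_{t-1}\alpha_t=\mathbb E[W_n\alpha_t\mid\mathcal F_{t-1}]$. The third sum has second moment at most $\mathbb E\sum_t\|W_n\alpha_t\|^2\le\mathbb E\|W_n\|_F^2\le2n$.
- We have $\|A_t\alpha_t\|^2\le2\gamma_t\gamma'_t\le\frac12$. The fourth sum has second moment at most $n$.

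With $\beta=b/\sqrt n$, it follows that
$$\sqrt n\,X\le\Big(\sum_t\mathbb E\|a\alpha_t+\beta A_t\zeta_t\|^2\Big)^{1/2}+4b . \tag{10}$$

**Step 2: symmetry of $A_t$.** For a symmetric $A$ and a unit vector $v$, counting the entries in the row and column of $v$ gives $2\|Av\|^2\le\|A\|_F^2+(v^\top Av)^2$. Let $Y_t=z_tz_t^\top-C_t$, which is a martingale. Since $\|A_t\|\le\sqrt2$,
$$\|A_t\zeta_t\|^2\le\gamma'_t\operatorname{tr}C_{\pi(t)}+E_t,\qquad E_t=|\operatorname{tr}Y_{\pi(t)}|+|\zeta_t^\top A_t\zeta_t|/\sqrt2 . \tag{11}$$
We claim that $\sum_t\mathbb EE_t\le6n^{3/2}$.

The increments of $\operatorname{tr}Y_t$ are $2\xi_t\alpha_t^\top z_{t-1}+(\xi_t^2-1)\gamma_t$. As in Step 1, $\sum_t\mathbb E(\alpha_t^\top z_{t-1})^2\le\mathbb E\|z_n\|^2\le n$. Hence $\mathbb E(\operatorname{tr}Y_n)^2\le6n$, and optional stopping gives $\mathbb E|\operatorname{tr}Y_{\pi(t)}|\le\sqrt{6n}$.

Next,
$$\zeta_t^\top A_t\zeta_t=\mathbb E[\operatorname{tr}(A_tY_n)\mid\mathcal F_{\pi(t)}]+\operatorname{tr}(A_tC_{\pi(t)}).$$
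By (9), $\mathbb E\|Y_n\|_F^2\le\mathbb E\|z_n\|^4+n\le4n^2$. By Jensen's inequality and (9), the second moments of the first term sum to at most $8n^2$. The square of the second term is at most $2n$ for each $t$. Therefore $\sum_t\mathbb E(\zeta_t^\top A_t\zeta_t)^2\le18n^2$. Cauchy–Schwarz now gives $\sum_t\mathbb EE_t\le(\sqrt6+3)n^{3/2}$, proving the claim.

**Step 3: the three bounds.** By (11) and Minkowski's inequality, the first term on the right of (10) is at most
$$\Big(\mathbb E\sum_t\Big(a\sqrt{\gamma_t}+\beta\sqrt{\gamma'_t\operatorname{tr}C_{\pi(t)}}\Big)^2\Big)^{1/2}+\sqrt6\,bn^{1/4}.$$
On each sample path, let $nw_j$ and $ns_j^2$ be the sums of $\gamma_t$ and $\gamma_t'$ over round $j$, with $s_j\ge0$, and then reset $s_1=0$. This is a design, and $\operatorname{tr}C_{\pi(t)}=nq_{j-1}$ during round $j$. Minkowski's inequality within each round bounds the sum over $t$ by $nJ_k(a,b)$. Since $\sqrt6+4<7$, part 1 follows.

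For part 2, start instead from
$$\|a\alpha_t+\beta A_t\zeta_t\|^2\le a^2\gamma_t+\beta^2\|A_t\zeta_t\|^2+2a\beta\delta\|\zeta_t\|.$$
Put $p=n^{-1}\sum_t\gamma_t$. By (11) and $\mathbb E\|\zeta_t\|\le\sqrt n$, the sum in (10) is at most
$$n\,\mathbb E\big[a^2p+b^2p(1-p)\big]+2ab\delta n+6b^2\sqrt n .$$
The bracket is at most $(a^2+b^2)^2/(4b^2)$, which proves part 2.

For part 3, the $e_t$ are deterministic. The conditional means of $z$ and $Wz$ are odd and even in $\xi$, so they are orthogonal. The first has second moment at most $n$. For the second, reveal in addition $z$, $\Xi$ and every $\operatorname{tr}(A_tW)$. The conditional mean becomes $\tilde Wz$, where $\tilde W$ is the projection of $W$ on the span of the $A_t$. Its second moment is $\mathbb E\|\tilde W\|_F^2\le2n$. ∎

### B.2 A Gaussian Limit for Every Spectrum

Draw $g$ uniformly from the unit sphere. Independently, draw $H$ with the prescribed spectrum and Haar-distributed eigenvectors. Put $H_0=H-(\operatorname{tr}H/d)I$ and $K_0=\|H_0\|_F$. By (1), $K_0\to K$ and $\|H_0\|\to0$.

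Let $z^{(d)}$ consist of the first $n$ coordinates of $\sqrt d\,g$. Let $W^{(d)}$ be the leading $n\times n$ block of $dH_0/K_0$.

**Lemma B.2.** The law of $(z^{(d)},W^{(d)})$ converges in total variation to that of $(z,W)$. The second moment of $f$ converges as well.

*Proof.* The density of $z^{(d)}$ is proportional to $(1-\|z\|^2/d)_+^{(d-n-2)/2}$, so Scheffé's lemma handles this component.

Let $\mu_i$ be the eigenvalues of $H_0/K_0$. Then $\sum\mu_i=0$, $\sum\mu_i^2=1$ and $\max|\mu_i|\to0$. For independent $x_i\sim N(0,I_n)$, put
$$P=\sum_{i\le d}\mu_ix_ix_i^\top,\qquad P'=d^{-1/2}\sum_{i\le d}(x_ix_i^\top-I).$$
Representing a Haar frame as the polar factor of a Gaussian matrix shows that $W^{(d)}$ has the law of
$$(I+P'/\sqrt d)^{-1/2}\,P\,(I+P'/\sqrt d)^{-1/2}. \tag{12}$$
By Lindeberg's theorem, $(P,P')$ converges in law to two independent GOE matrices.

For symmetric $A,B$, put $D_i=\mu_iA+B/\sqrt d$ and $N=\|A\|_F^2+\|B\|_F^2$. Then $\sum_i\|D_i\|_F^2=N$. For any fixed $\eta>0$ and all large $d$, also $\|D_i\|_F^2\le\eta N$. Concavity of the logarithm gives
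$$\big|\mathbb Ee^{\mathrm i\operatorname{tr}(AP+BP')}\big|=\prod_i\det(I+4D_i^2)^{-1/4}\le\prod_i(1+4\|D_i\|_F^2)^{-1/4}\le(1+4\eta N)^{-1/(4\eta)} .$$
For small $\eta$ this is integrable in $(A,B)$. Fourier inversion, dominated convergence and Scheffé's lemma show that $(P,P')$ converges in total variation.

We may therefore replace $(P,P')$ in (12) by its limit. Given $P'$, (12) is then the image of a GOE matrix under a linear map tending to the identity. This proves convergence in total variation.

Finally, $\mathbb E\|f\|^2=a^2n+b^2\mathbb E\|W^{(d)}\|_F^2/n$. The fourth moments of a uniform unit vector give $\mathbb E(W^{(d)}_{11})^2=2d/(d+2)$. Summing the squares of all entries of $H_0$ then gives $\mathbb E(W^{(d)}_{12})^2=d^2/((d-1)(d+2))$. These tend to $2$ and $1$. ∎

### B.3 From Loss Values to Gaussian Measurements

Let $L(x)=g^\top x+\frac12x^\top Hx$, with $(g,H)$ as in B.2. Fix an estimator and its seed, and pad it with repeated queries so that it makes exactly $n$. Let $\mathcal F$ be generated by its answers. Define the test vector
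$$S=\sqrt d\,\Big(ag+\frac{b}{\sqrt n}\,\frac d{K_0}H_0g\Big).$$

**Rotation.** Identify $\mathbb R^t$ with the first $t$ coordinates. Construct orthogonal matrices $O_t$, depending measurably on the first $t$ queries, such that $O_t^\top$ sends these queries into $\mathbb R^t$ and $O_t^\top O_{t+1}$ fixes $\mathbb R^t$ pointwise.

The first $t$ answers, and hence $O_t^\top O_{t+1}$, are determined by the restriction of $L\circ O_t$ to $\mathbb R^t$. Conditionally on this restriction, a rotation-invariant law is invariant under rotations fixing $\mathbb R^t$. By induction, $L\circ O_n$ has the same law as $L$.

Let $(z^{(d)},W^{(d)})$ now denote the blocks of $L\circ O_n$. In the variable $y=K_0O_n^\top x/\sqrt d$, each answer is a known invertible affine function of
$$y^\top z^{(d)}+\tfrac12y^\top W^{(d)}y .$$
So the estimator makes $n$ linear measurements of these blocks in $k$ rounds.

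Two operations preserve both the law and the blocks. One negates the last $d-n$ coordinates of the rotated gradient. The other conjugates the rotated Hessian by $\operatorname{diag}(I_n,-I_{d-n})$. Averaging over them shows that the conditional mean of $O_n^\top S$, given the blocks, is $(f,0)$. Since $O_n$ is $\mathcal F$-measurable,
$$\|\mathbb E[S\mid\mathcal F]\|_{L^2}=\|\mathbb E[f\mid\mathcal F]\|_{L^2}. \tag{13}$$

**Change of law.** For $f_B=f\mathbf 1_{\|f\|\le B}$,
$$\|\mathbb E[f_B\mid\mathcal F]\|_{L^2}^2=\max_\psi\mathbb E\big[2\psi^\top f_B-\|\psi\|^2\big],$$
where $\psi$ ranges over $\mathcal F$-measurable vectors with $\|\psi\|\le B$. By Lemma B.2, passing to the Gaussian law changes this by $o(1)$, uniformly in $\mathcal F$. The same lemma shows that $\mathbb E\|f-f_B\|^2$ converges to its Gaussian value, which vanishes as $B\to\infty$.

Thus (13) equals $\sqrt n\,X+o(1)$, with $X$ as in Lemma B.1, uniformly over estimators and seeds.

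**Unbiasedness.** Directly,
$$\mathbb E\langle T,S\rangle=\sqrt d\,\big(a(1+\operatorname{tr}H/d)+bK_0/\sqrt n\big)=\sqrt d\,(a+b\kappa+o(1)).$$
Also $\|S\|_{L^2}=O(d)$, while (2) makes the bias $o(d^{-1/2})$ in $L^2$. Averaging over the seed, we obtain
$$\mathbb E\langle\hat T,S\rangle=\sqrt d\,(a+b\kappa+o(1)).$$
On the left we may replace $S$ by its conditional mean given the seed and the answers. Cauchy–Schwarz and $\|T\|=O(1)$ give the following conclusion: if $X\le\bar X+o(1)$ uniformly in the seed, then
$$\text{cost}\ \ge\ (a+b\kappa)^2/\bar X^2 . \tag{14}$$

### B.4 Proof of Theorem 4.1

**Lower bounds.** By (14) and Lemma B.1(1),
$$V_k^{\rm quad}(n,\kappa)\ge\frac{(a+b\kappa)^2}{\big(\sqrt{J_k(a,b)}+7bn^{-1/4}\big)^2}.$$
Let $n\to\infty$ and optimize over $a,b$ to obtain $\Psi_k$. For $k=1$, part 3 of the lemma gives the bound
$$\sup_{a,b>0}\frac{(a+b\kappa)^2}{a^2+2b^2/n}=1+\frac{n\kappa^2}2 .$$

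**Upper bound.** Fix $2\le k<\infty$ and put $\omega=(1,\kappa)^\top$. Associate with each design the matrix
$$\mathcal I=\sum_j\phi_j\phi_j^\top,\qquad \phi_j=(\sqrt{w_j},\ s_j\sqrt{q_{j-1}})^\top .$$
Let $\mathcal M$ be the convex hull of these matrices, which is compact. The function $2\nu^\top\omega-\nu^\top\mathcal I\nu$ is continuous, affine in $\mathcal I$ and concave in $\nu$. Sion's minimax theorem therefore gives
$$\min_{\mathcal I\in\mathcal M}\ \sup_{\nu\in\mathbb R^2}\big(2\nu^\top\omega-\nu^\top\mathcal I\nu\big)=\sup_\nu\big(2\nu^\top\omega-J_k(\nu)\big)=\Psi_k(\kappa).$$
The last step uses homogeneity and $J_k(a,b)=J_k(|a|,|b|)$.

The inner supremum on the left is convex in $\mathcal I$. It equals $\omega^\top\mathcal I^{-1}\omega$ when $\mathcal I$ is nonsingular, and $\mathcal M$ contains such a matrix. Mix a minimizer with a little of that matrix, then perturb the designs slightly. For any $\varepsilon>0$, this gives a finite mixture of designs, all with $w_j>0$, whose mean $\bar{\mathcal I}$ is nonsingular and satisfies $\omega^\top\bar{\mathcal I}^{-1}\omega\le\Psi_k+\varepsilon$.

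Draw a design from this mixture, put $p_j=w_j+s_j^2$, and run Algorithm 1 with
$$m_j=\lfloor np_j\rfloor-1,\qquad \kappa R_j=s_j\sqrt{q_{j-1}/w_j},\qquad c_j=\sqrt{w_j}\,\phi_j^\top\bar{\mathcal I}^{-1}\omega .$$
This uses at most $n$ values. Since $\phi_j=\sqrt{w_j}(1,\kappa R_j)^\top$, the mean of $\sum_jc_j(1,\kappa R_j)^\top$ is $\omega$. So the constraints of Property 3.1 hold on average.

As $n\to\infty$, induction in (3) gives $v_j\to1+\kappa^2R_j^2/q_{j-1}=p_j/w_j$ for $j\ge2$, and $v_1=p_1/w_1$. The cost therefore tends to
$$\mathbb E\sum_j\frac{c_j^2}{w_j}=\omega^\top\bar{\mathcal I}^{-1}\omega\le\Psi_k+\varepsilon .$$
The case $k=\infty$ follows from $\Psi_k\downarrow\Psi_\infty$. ∎

### B.5 Proof of Theorem 4.2

**Upper bound.** In Property 3.2, let $m_1/n\to p$ and $m_2/n\to1-p$. The cost tends to
$$\frac1p+\frac{\kappa^2}{p(1-p)}=\frac{1+\kappa^2}{p}+\frac{\kappa^2}{1-p}.$$
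The minimum is $(\kappa+\sqrt{1+\kappa^2})^2$. It is attained at the stated ratio, for which $p>\frac12$, as Algorithm 2 requires.

**A prior with unknown higher derivatives.** Draw $(g,H)$ as in B.2. Independently, draw tensors $\Xi_p\in(\mathbb R^d)^{\otimes p}$, $p\ge3$, with independent standard Gaussian entries. Condition them on the rotation-invariant event that $\|\Xi_p\|_F\le d^p$ for all $p$. By Markov's inequality, this event has probability at least $1-\sum_{p\ge3}d^{-p}=1-o(1)$.

Let $\chi$ be a smooth radial function that equals $1$ near $0$, is positive for $\|y\|<d^{-3}$, and vanishes elsewhere. With $y=K_0x/\sqrt d$, define
$$L(x)=\chi(y)\Big(g^\top x+\tfrac12x^\top Hx+K_0^{-1}\sum_{p\ge3}d^{p-2}\langle\Xi_p,y^{\otimes p}\rangle\Big)$$
inside that ball, and $L=0$ outside. The series and its first three derivatives converge uniformly on the closed ball, with deterministic bounds. Hence $L\in\mathcal S_d(M_d)$ for a deterministic finite $M_d$.

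A query outside the ball returns $0$ and may be replaced by a query at the origin. The rotation argument of B.3 applies with the blocks now including the restrictions of the $\Xi_p$ to $\mathbb R^n$. These restrictions are independent of the rotated $(g,H)$, and their joint law is within $o(1)$ of the standard Gaussian law in total variation. Therefore (13) and (14) remain valid, with $\mathcal K=\bigoplus_{p\ge3}(\mathbb R^n)^{\otimes p}$ and measurement vectors
$$\Phi(y)=\big(y,\ yy^\top,\ d\,y^{\otimes3},\ d^2y^{\otimes4},\dots\big),\qquad y\in\mathbb R^n,\quad \|y\|<d^{-3}.$$

**Every measurement has $\|A_t\alpha_t\|\le2/d$.** Let $y_1,\dots,y_t$ be the first $t$ queries. If $e_t\ne0$, write
$$e_t=\sum_{i\le t}\lambda_i\Phi(y_i)=(\alpha_t,A_t,h_3,h_4,\dots).$$
For a unit vector $v\in\mathbb R^n$, set
$$e'=\sum_{i\le t}\lambda_i(v^\top y_i)\Phi(y_i)=\big(A_tv,\ h_3[v]/d,\ h_4[v]/d,\dots\big),$$
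where $[v]$ contracts one tensor index with $v$. The components of $e'$ after the first have total norm at most $1/d$.

The vector $e'-(v^\top y_t)e_t$ lies in the span of $\Phi(y_1),\dots,\Phi(y_{t-1})$, so it is orthogonal to $e_t$. Thus $\langle e',e_t\rangle=v^\top y_t$, and
$$|\alpha_t^\top A_tv|\le\|y_t\|+1/d\le2/d .$$

**Lower bound.** Lemma B.1(2) applies with $\delta=2/d\to0$, for any number of rounds. By (14),
$$V_k^{\rm sm}(n,\kappa)\ge\frac{(a+b\kappa)^2}{\big((a^2+b^2)/(2b)+7bn^{-1/4}\big)^2}.$$
Let $n\to\infty$ and apply (8) with $\ell=1$. This gives
$$\liminf_{n\to\infty}V_k^{\rm sm}(n,\kappa)\ge\big(\kappa+\sqrt{1+\kappa^2}\big)^2 .\qquad∎$$
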